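\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{The Limits of Trackability in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tracker follows a unit-speed target in $\R^d$, guided by a sensor whose
error is at most $1/\lambda$ times their distance. Klein and Suri showed
that, by heading for the reported location, an equally fast tracker loses
distance at rate at most $1-\sqrt{1-\lambda^{-2}}$, and a tracker of speed
$(1-\lambda^{-2})^{-1/2}$ loses none. Their lower bounds are weaker by
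constant factors. We determine how far deterministic trackers can improve
on these guarantees, measuring the rate by the lower limit of distance
divided by time. For $\lambda$ bounded away from $1$, the best strategy
improves each of them by $\Theta(1/(d\lambda^2))$. Thus greedy tracking is
suboptimal in every dimension $d\ge2$, yet its guarantees are exactly the
best that hold in all dimensions. Among obstacles, with the error measured
along shortest paths, we show that for every $d\ge3$ and $\lambda>1$ the
worst-case rate over unbounded polyhedral environments is exactly
$2/(\lambda+1)$, and the speed needed to keep the distance bounded is
exactly $(\lambda+1)/(\lambda-1)$.
\end{abstract}

\section{Introduction}

A pursuer who sees its opponent exactly, and is equally fast, never has to
lose ground. Sensing noise destroys this guarantee. Rote~\cite{rote} showed
that when the target's position is reported with bounded absolute error,
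the distance grows as $\Theta(t^{1/3})$ in time $t$. Vander Hook and
Isler~\cite{vhi} studied pursuit with adversarial errors in the measured
bearing. Our starting point is the work of Klein and Suri~\cite{ks} on
errors proportional to the distance, a model that, as they note, Kuntsevich
et al.\ had used to study capture times. For relative error $1/\lambda$,
they proved that the distance grows at rate $\Theta(\lambda^{-2})$ in open
space, and at worst-case rate $\Theta(\lambda^{-1})$ among obstacles when
the error is measured along shortest paths. They also bounded the extra
speed that compensates for the noise.

Their upper bounds come from greedy strategies and have simple closed
forms. Each is separated from the corresponding lower bound by a constant
factor. For the extra speed they report a factor of $5.32$ when
$\lambda\ge2$, and among obstacles their two rates are $2/(\lambda+1)$ and
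$1/(2\lambda+2)$. We know of no published improvement of these bounds.

The bounds hold in $\R^d$ for all $d\ge2$, but the lower bounds are planar
and make no use of the other directions. Dimension is known to be decisive
in the neighboring problem of convex body chasing, where the optimal
competitive ratio is $\Theta(d)$~\cite{sellke,christianson}. Those results
do not answer the question for tracking, since a tracker need not enter the
region that contains the target, and its loss stays bounded as $d$ grows.

\paragraph{Motivation and the Problem Statement.}
A greedy tracker forgets every report but the last. We ask how much a
tracker can gain by remembering them all.

The target $Q(t)$ moves with speed at most $1$, and the tracker $P(t)$ with
speed at most $\sigma\ge1$. Their distance is $D(t)$, with $D(0)>0$. The
tracker sees only a report $\tilde Q(t)$, which is \emph{valid} if
\[
  \|Q(t)-\tilde Q(t)\|\le D(t)/\lambda ,
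\]
where $\lambda>1$ is the \emph{precision} of the sensor. A \emph{strategy}
for the tracker is a deterministic rule that determines its path on $[0,t]$
from the reports on $[0,t)$. As in~\cite{ks}, reports may jump, and a
strategy is judged by its worst case over target paths and valid reports.
The \emph{rate} of a strategy is the supremum of
$\liminf_{t\to\infty}D(t)/t$ over these plays, and the \emph{optimal rate}
is the infimum over strategies. We write
\[
  \eps=1/\lambda,\qquad \chi=\sqrt{1-\eps^2}.
\]
The reported direction is wrong by an angle of at most $\arcsin\eps$, so
heading for the report gives $D'(t)\le1-\sigma\chi$~\cite{ks}. Equality
holds if the target runs straight away from the tracker and the report
always has the largest possible bias to one side.

\paragraph{Our Results.}
Suppose that $\lambda\ge\lambda_0$ for a fixed $\lambda_0>1$, and let
constants depend only on $\lambda_0$. Our main result is a lower bound.
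Against any strategy of speed $\sigma\le1/\chi$ in $\R^d$, the target can
ensure
\[
  D(t)\ \ge\ \Bigl(1-\sigma\chi-O\Bigl(\frac1{d\lambda^2}\Bigr)\Bigr)\,t
  \qquad\text{for all }t\ge0 .
\]
So for every $\lambda>1$, the greedy bound of Klein and Suri is exactly the
best bound that does not depend on the dimension. We also show that the
error term has the right order. For all $d\ge2$, the optimal rate of an
equally fast tracker and the threshold speed for keeping the distance
bounded are, respectively,
\[
  1-\sqrt{1-\lambda^{-2}}-\Theta\Bigl(\frac1{d\lambda^2}\Bigr)
  \qquad\text{and}\qquad
  \frac1{\sqrt{1-\lambda^{-2}}}-\Theta\Bigl(\frac1{d\lambda^2}\Bigr).
\]
In other words, the best strategy recovers a $\Theta(1/d)$ fraction of what
the greedy tracker loses. The strategy that we use to show this depends on
$\lambda$ and is obtained nonconstructively. Our lower bound improves on
that of~\cite{ks} only when $d$ exceeds a constant.

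Among obstacles, three dimensions already suffice to make the known upper
bound tight. For all $d\ge3$ and $\lambda>1$, the supremum of the optimal
equal-speed rate over unbounded polyhedral environments is $2/(\lambda+1)$.
The least speed that keeps the distance bounded in all of them is
$(\lambda+1)/(\lambda-1)$.

The proofs borrow several ideas. From~\cite{ks} we take the scheme of
phases in which many target paths share the same reports, with a gap
invariant to keep the reports valid. Revealing directions orthogonal to an
algorithm's moves is the resisting oracle technique of Nemirovski and
Yudin~\cite{ny}. To reuse directions, we freeze linear forms that have
become large, as in the discrepancy walk of Lovett and Meka~\cite{lm}.
Passing from a prediction game to martingales by minimax duality is
standard in online learning~\cite{aabr}.

\paragraph{Organization.}
Section~\ref{sec:open} proves the upper and lower bounds without obstacles,
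and Section~\ref{sec:speed} deduces the threshold speed.
Section~\ref{sec:obst} treats obstacles, and Section~\ref{sec:concl} closes
with open questions.

\section{Tracking in Unobstructed Space}\label{sec:open}

In this section and the next, $d\ge2$, $\lambda\ge\lambda_0>1$ and
$1\le\sigma\le1/\chi$. Unless stated otherwise, constants depend only on
$\lambda_0$. In particular $\chi=\Omega(1)$, $\sigma=O(1)$ and
$0\le1-\sigma\chi\le\eps^2$.

\subsection{Tracker's Strategy and the Upper Bound}

We use two classical results.
\begin{itemize}
\item \emph{Burkholder's inequality}~\cite{burk}. If $0=X_0,X_1,\dots,X_m$
is a real martingale and $\tau>0$, then
$\Pr[\sum_k(X_k-X_{k-1})^2>\tau^2]\le3\,\E|X_m|/\tau$.
\item \emph{Fan's minimax theorem}~\cite{fan}. Consider a family of concave,
upper semicontinuous real functions on a compact convex set. If every finite
convex combination of them has maximum at least $b$, then there is a point
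at which all of them are at least $b$.
\end{itemize}

The first lemma is where the dimension enters. It says that a slowly moving
random point cannot stay near the boundary of a shrinking ball while the
center remains the best estimate of the point. The reason is that each move
of the center would give away a linear equation for the point, and there is
room for only $d$ of these.

\begin{lemma}\label{lem:balls}
For every $\delta>0$ there is a $\zeta>0$, independent of $d$, with the
following property. Let $n=4d$, and let $\F_0\subseteq\dots\subseteq\F_n$ be
a filtration of a finite probability space. Let $z_j,c_j$ be random points
of $\R^d$ such that $c_j$ is $\F_j$-measurable and
$\|z_j-c_j\|\le r_j\le1$, where the fixed numbers $r_j$ satisfy
$r_{j-1}^2-r_j^2\ge\delta/n$. Put $m_j=\E(z_j\mid\F_j)$ and
$\Lambda=\sum_{j=1}^n\|z_j-z_{j-1}\|$. Then
\[
  \frac1n\sum_{j=0}^n\E\bigl(r_j^2-\|z_j-m_j\|^2\bigr)+\E\Lambda^2
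  \ \ge\ \frac{\zeta}{n}.
\]
\end{lemma}

\begin{proof}
Suppose that the inequality fails for some $\zeta\le1$. We show that $\zeta$
is bounded below. Constants in this proof depend only on $\delta$.

Let $\eta_j=r_j^2-\|z_j-c_j\|^2\ge0$. The $j$th summand equals
$\E\eta_j+\E\|m_j-c_j\|^2$, so
\[
  \sum_j\E\eta_j\le\zeta,\qquad \sum_j\E\|m_j-c_j\|^2\le\zeta,\qquad
  \E\Lambda^2\le\zeta/n .
\]
Consider the martingale $M_j=\E(z_0\mid\F_j)$. Since
$\E\|m_j-M_j\|^2\le\E\|z_j-z_0\|^2\le\zeta/n$,
\begin{equation}\label{eq:close}
  \sum_j\E\|z_j-z_0\|^2=O(\zeta),\qquad \sum_j\E\|c_j-M_j\|^2=O(\zeta).
\end{equation}
For $j\ge1$ put $g_j=c_j-c_{j-1}$, $\Delta_j=M_j-M_{j-1}$ and
$\delta_j=r_{j-1}^2-r_j^2$. Martingale increments are orthogonal, and
$\E\|z_0-M_0\|^2\le\E\|z_0-c_0\|^2\le1$. Together with~\eqref{eq:close},
this gives
\begin{equation}\label{eq:incr}
  \sum_j\E\|\Delta_j\|^2\le1,\qquad
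  \sum_j\E\|g_j-\Delta_j\|^2=O(\zeta),\qquad
  \sum_j\E\|g_j\|^2=O(1).
\end{equation}

Computing $\|z_j-c_{j-1}\|^2-\|z_j-c_j\|^2$ in two ways, we get
\[
  \|g_j\|^2-\delta_j+2\ip{g_j}{z_j-c_j}
  =\eta_j-\eta_{j-1}+\bigl(\|z_j-c_{j-1}\|^2-\|z_{j-1}-c_{j-1}\|^2\bigr).
\]
The absolute values of the right-hand sides sum to at most
$2\sum_j\eta_j+2\Lambda+\Lambda^2$, which has expectation $O(\sqrt\zeta)$.
Let $Y_j=\ip{g_j}{z_0-M_j}$. By Cauchy--Schwarz, \eqref{eq:close}
and~\eqref{eq:incr}, we can replace $z_j-c_j$ by $z_0-M_j$ on the left, and
obtain
\[
  \sum_j\E\bigl|\,\|g_j\|^2-\delta_j+2Y_j\bigr|=O(\sqrt\zeta).
\]
Now $g_j$ is $\F_j$-measurable and $\E(Y_j\mid\F_j)=0$. Jensen's inequality
therefore gives $\sum_j\E|\,\|g_j\|^2-\delta_j|=O(\sqrt\zeta)$. By the
triangle inequality and~\eqref{eq:incr},
\begin{equation}\label{eq:two}
  \sum_j\E|Y_j|=O(\sqrt\zeta),\qquad
  \sum_j\E\bigl|\ip{g_j}{\Delta_j}-\delta_j\bigr|=O(\sqrt\zeta).
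\end{equation}

Call $j\in\{1,\dots,n\}$ \emph{good} if
\[
  \ip{g_j}{\Delta_j}\ge\frac{\delta}{2n}\qquad\text{and}\qquad
  \sum_{k>j}\ip{g_j}{\Delta_k}^2\le\frac{\sqrt\zeta}{n^2}.
\]
The martingale $\E(Y_j\mid\F_k)$, $k\ge j$, has increments
$\ip{g_j}{\Delta_k}$. By~\eqref{eq:two} and the inequalities of Markov and
Burkholder, the expected number of indices that are not good is
$O(\zeta^{1/4}n)$. So if $\zeta$ is small, some outcome has $2d$ good
indices and satisfies $\sum_j(\|g_j\|^2+\|\Delta_j\|^2)=O(1)$.

On these $2d$ indices form the matrix $A_{jk}=n\ip{g_j}{\Delta_k}$, and let
$B$ be its lower triangular part, including the diagonal. Then
\[
  \det B\ge(\delta/2)^{2d},\qquad \|A-B\|_F^2\le2d\sqrt\zeta .
\]
The singular values of $A$ sum to at most
$n(\sum\|g_j\|^2)^{1/2}(\sum\|\Delta_j\|^2)^{1/2}=O(d)$, and those of $A-B$
to at most $2d$. Hence the singular values of $B$ sum to $O(d)$, and the
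largest $d$ of them have product $O(1)^d$. Since $A$ has rank at most $d$,
the squares of the other $d$ sum to at most $\|A-B\|_F^2$. Their product is
thus at most $(2\sqrt\zeta)^{d/2}$. Comparing with the determinant gives
$(\delta/2)^2=O(\zeta^{1/4})$, which is false for small $\zeta$.
\end{proof}

We apply the lemma to a forecasting problem, in which $u$ stands for the
true direction of the target, $\phi$ for the reported direction and $w$ for
the tracker's heading. Let $R(t)=1+(1-\sigma\chi)t$, and divide $[0,1)$ into
$N$ equal half-open intervals.

A \emph{scenario} is a pair $u,\phi$ of functions from $[0,1)$ to the unit
sphere, such that $u$ is Lipschitz, $\phi$ is constant on each interval, and
$\xi:=\ip u\phi-\chi\ge0$. Its \emph{drift} is
\[
  a=\dot u-\sigma(\chi u-\phi)/R .
\]
The drift vanishes when a greedy tracker suffers its worst case from initial
distance $1$. A \emph{rule} specifies, on each interval, a measurable
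function $w$ with $\|w\|\le1$ and $\|w-\phi\|\le1/(4\sigma)$. This function
may depend only on the values of $\phi$ on that interval and the earlier
ones.

\begin{lemma}\label{lem:rule}
There is a constant $c_0>0$ such that, for every $N$ and every
$0<\theta\le1/(16\sigma)$, some rule satisfies in all scenarios
\[
  J:=\int_0^1\Bigl(\ip uw-\chi-\frac\xi2-\chi\|w-\phi\|^2
  +\theta\|a\|^2\Bigr)dt\ \ge\ \frac{\theta c_0\eps^2}{d}.
\]
\end{lemma}

\begin{proof}
The set of rules is a product of weakly compact convex subsets of $L^2$,
with one factor for each finite history of $\phi$. For a fixed scenario, $J$
depends on $N$ of the factors. It is concave and norm continuous in them,
hence weakly upper semicontinuous. By Fan's theorem, it suffices to achieve
the bound in expectation for each finitely supported distribution of
scenarios.

Given such a distribution, let $\F_t$ be generated by $\phi$ on $[0,t]$. Put
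$\bar u=\E(u\mid\F_t)$, $\bar\xi=\E(\xi\mid\F_t)$ and
$\gamma=\|\bar u\|-\chi$, so that $\gamma\ge\bar\xi\ge0$. With
$\mu=1/(8\sigma)$, use the rule
\[
  w=(1-\mu)\phi+\mu\,\bar u/\|\bar u\|,
\]
and take $w=\phi$ on histories of probability zero. Then
$\ip{\bar u}w-\chi=(1-\mu)\bar\xi+\mu\gamma$ and
$\|w-\phi\|^2\le2\mu^2\gamma/\chi$. Since $\mu-2\mu^2\ge\theta$,
\begin{equation}\label{eq:bayes}
  \E J\ge\theta\,\E\int_0^1(\gamma+\|a\|^2)\,dt .
\end{equation}

To bound the right-hand side, define
\[
  r(t)=\exp\Bigl(-\int_0^t\frac{\sigma\chi}{R}\Bigr),\qquad
  p(t)=\int_0^t\frac{\sigma r\phi}{R},\qquad
  z=\frac{p+ru}{\eps},\qquad c=\frac{p+r\chi\phi}{\eps}.
\]
The point $c(t)$ is $\F_t$-measurable, and $\|z-c\|\le r\le1$ because
$\|u-\chi\phi\|\le\eps$. Direct calculation gives $\dot z=ra/\eps$,
$-(r^2)'\ge\chi e^{-2}$, and
\[
  \E\bigl(r^2-\|z-\E(z\mid\F_t)\|^2\bigr)
  =\frac{r^2}{\eps^2}\,\E\bigl(\|\bar u\|^2-\chi^2\bigr)
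  \le\frac{2\,\E\gamma}{\eps^2}.
\]
Let $n=4d$, and sample at the times $\tau+j/(n+1)$ for $0\le j\le n$. For
some offset $\tau\in[0,1/(n+1))$, the average of $\E\gamma$ over these times
is at most $\E\int\gamma$. Also $\Lambda^2\le\eps^{-2}\int\|a\|^2$.
Lemma~\ref{lem:balls} now gives
\[
  4\,\E\int\gamma+\E\int\|a\|^2\ge\zeta\eps^2/n ,
\]
and the claim follows from~\eqref{eq:bayes} with $c_0=\zeta/16$.
\end{proof}

\begin{algorithm}[\textsc{HedgedGreedy}]
A phase starts with a known upper bound on the distance. Rescale space and
time so that this bound is $1$, and let the phase occupy $[0,1]$. At each
time $i/N$, set $\phi$ to the direction from the tracker to the report
(any direction, if they coincide). Move with velocity $\sigma w$, where $w$
is given by Lemma~\ref{lem:rule}.
\end{algorithm}

\begin{lemma}\label{lem:phase}
There is a constant $c_1>0$ with the following property. If the sensor has
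precision $\lambda'>\lambda$, then for suitable $\theta$ and $N$, a phase
that starts with $D(0)\le1$ ends with $D(1)\le R(1)-c_1\eps^2/d$.
\end{lemma}

\begin{proof}
Let $u=(Q-P)/D$ and $G=R-D$, so that $G(0)\ge0$. At a sampling time, the
angle between $u$ and $\phi$ is at most $\arcsin(1/\lambda')$. Whenever
$D(t)\ge1/2$, the vector $u$ has turned by $O(1/N)$ since the last sample.
Choose $N$ so large that $\xi(t)\ge0$ at all such times.

Put $q=1-\ip u{\dot Q}\ge0$. Almost everywhere on $\{D>0\}$,
\begin{equation}\label{eq:G}
  \dot G=q+\sigma(\ip uw-\chi).
\end{equation}
If $G\le1/2$, then $D\ge1/2$, and so $\dot G\ge-\sigma\|w-\phi\|\ge-1/4$.
Hence $G\ge-1/4$ throughout. If $G$ is ever at least $1/2$, then
$G(1)\ge1/4$, and we are done. So assume that $|G|\le1/2$ throughout. Then
$(u,\phi)$ is a scenario.

Let $W=G(0)+\int_0^1(q+\xi+\|w-\phi\|^2)\,dt$. Since
$|\ip uw-\chi|\le\xi+\|w-\phi\|$, equation~\eqref{eq:G} gives
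$|G|\le\sigma(W+\sqrt W)$. Together with $|G|\le1/2$, this implies
$G^2=O(W)$. Differentiating $u$ gives
\[
  Da=\bigl(\dot Q-\ip u{\dot Q}u\bigr)+\sigma(\ip uw-\chi)u
     -\sigma(w-\phi)+\frac{\sigma G}{R}(\chi u-\phi).
\]
The first term has squared norm at most $2q$, and $\xi^2\le\xi$. Therefore
$\int\|a\|^2\le KW$, for a constant $K$ that does not depend on $\theta$ or
$N$. Integrating~\eqref{eq:G} and using Lemma~\ref{lem:rule}, we get
\[
  G(1)\ge\Bigl(\frac\chi2-\sigma\theta K\Bigr)W+\frac{\theta c_0\eps^2}{d}.
\]
Take $\theta=\min\{1/(16\sigma),\,\chi/(2\sigma K)\}$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is a constant $0<c_*\le1$ such that the tracker can ensure
\[
  D(t)\le O(D(0))+\max\{0,\ 1-\sigma\chi-c_*\eps^2/d\}\;t
\]
at a sequence of times tending to infinity, and a constant multiple of this
bound at all times.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:phase} with $(1+\lambda_0)/2$ in place of $\lambda_0$,
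and with a parameter slightly below the true precision in place of
$\lambda$. By continuity, for $c_*=\min\{1,c_1/2\}$, a phase multiplies the
distance bound by at most $1+b$, where $b$ is the maximum in the statement.
The first report gives the bound $B_0=\|\tilde Q(0)-P(0)\|/(1-\eps)$, and
$D(0)\le B_0=O(D(0))$. Phase $i$ starts at a time $t_i$ with the bound
$B_i=(1+b)^iB_0$, and lasts $B_i$. Thus $D(t_i)\le B_i=B_0+bt_i$, and
$D\le(2+\sigma)B_i$ during the phase.
\end{proof}

\subsection{Target's Strategy and the Lower Bound}

The target will run almost straight away from the tracker, at an offset from
the report that is nearly as long as the error bound allows. This offset is
a geometrically weighted sum of unit vectors $v_k,v_{k+1},\dots$. Running
away stretches it, so each phase ends by disclosing the leading vector,
which restores its length. If all the $v_k$ were orthogonal to each other
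and to the tracker's earlier moves, the disclosures would be useless to the
tracker. In $\R^d$ we run out of such directions. The next lemma lets us
reuse them forever, with bounded total error.

\begin{lemma}\label{lem:balance}
Let $d\ge8n$ and $\rho=8^{-1/n}$, where $n\ge1$ is an integer. In round
$k=0,1,\dots$, an opponent presents vectors $a_k^1,a_k^2,b_k\in\R^d$, with
$\|a_k^p-a_{k-1}^p\|\le1$ for $k\ge1$ and $p=1,2$. We can answer each round
with a unit vector $v_k$ orthogonal to these three vectors, in such a way
that the sums $h_j=\sum_{k\ge j}\rho^{k-j}v_k$ satisfy, for all $j$ and
$p=1,2$,
\[
  |\ip{h_j}{a_j^p}|\le32,\qquad
  \Bigl|\,\|h_j\|^2-\frac1{1-\rho^2}\Bigr|\le96 .
\]
\end{lemma}

\begin{proof}
Add a third sequence $a_k^3=\sum_{j<k}v_j$, whose steps also have length
$1$. We prove the first inequality for $p=1,2,3$.

Group the rounds into epochs of $n$ rounds, and consider the epoch
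$[T,T+n)$. An index $j<T$ has \emph{age} $i=\lceil(T-j)/n\rceil$. Mark every
$2^i$th index among the $n$ indices of age $i$. This marks fewer than $n$
indices in all. Mark $T$ as well. Each $j$ of age $i$ is within $i2^i$ of a
marked index $j'$, since we can take $j'=T$ when $2^i>n$. For $j<T$ define
\[
  \alpha_j^p=\frac{a_j^p-a_{j'}^p}{i4^i},\qquad\text{so that}\qquad
  \sum_{j,p}\|\alpha_j^p\|^2\le3n\sum_{i\ge1}4^{-i}=n .
\]
Before round $k$ of the epoch, let
$y_j^p=\sum_{T\le l<k}\rho^{l-T}\ip{v_l}{\alpha_j^p}$. We maintain
$\sum_{j,p}(y_j^p)^2\le k-T$. To this end, we require $v_k$ to be orthogonal
to
\begin{enumerate}
\item $b_k$, and all $a_j^p$ for which $j$ is marked or $T\le j\le k$;
\item all $\alpha_j^p$ with $|y_j^p|\ge1$, of which there are fewer than $n$;
\item the vector $\sum_{j,p}y_j^p\alpha_j^p$.
\end{enumerate}
These are at most $7n$ conditions, so they leave a subspace of dimension at
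least $n$. Averaging over an orthonormal basis of it, we find a unit vector
$v_k$ with $\sum_{j,p}\ip{v_k}{\alpha_j^p}^2\le1$. By condition~3, the sum
$\sum(y_j^p)^2$ grows by at most $1$. Each $y_j^p$ changes by at most $1$,
and by condition~2 it stops changing once $|y_j^p|\ge1$. So $|y_j^p|\le2$ at
the end of the epoch.

By condition~1, the epoch that contains $j$ contributes nothing to
$\ip{h_j}{a_j^p}$. The epoch in which $j$ has age $i$ contributes
$\rho^{T-j}i4^iy_j^p$, whose absolute value is at most
$8^{1-i}\cdot2i4^i=16i2^{-i}$. These bounds sum to $32$.

For the norms, let $s_j=\ip{h_j}{a_j^3}$. From $h_j=v_j+\rho h_{j+1}$ and
$v_j\perp a_j^3$ we get
\[
  \|h_j\|^2=1+\rho^2\|h_{j+1}\|^2+2\rho\ip{v_j}{h_{j+1}},\qquad
  s_j=\rho s_{j+1}-\rho\ip{v_j}{h_{j+1}}.
\]
Hence the bounded sequence $E_j=\|h_j\|^2+2s_j-1/(1-\rho^2)$ satisfies
\[
  E_j=\rho^2E_{j+1}+2\rho(1-\rho)s_{j+1}.
\]
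It follows that $|E_j|\le64\rho/(1+\rho)\le32$. Since $|2s_j|\le64$, this
proves the second inequality.
\end{proof}

\paragraph{Parameters.}
Assume that $d$ exceeds a sufficiently large constant, and let
$n=\lfloor d/8\rfloor$ and $\rho=8^{-1/n}$. For constants $K_1,K_2$ chosen
below, put
\[
  s=\eps\Bigl(1-\frac{K_1}n\Bigr),\qquad \chi_s=\sqrt{1-s^2},\qquad
  \beta=1-\sigma\chi_s-\frac{K_2\eps^2}{n},
\]
and assume that $\beta>0$. Define
\[
  \kappa=\frac{1-\rho}{\rho-\beta},\qquad
  f=s\Bigl(\frac1{1-\rho^2}+96\Bigr)^{-1/2}.
\]
Since $\beta\le1-\chi$, we have
\begin{equation}\label{eq:par}
  \kappa=\Theta(1/n),\qquad \rho(1+\kappa)=1+\beta\kappa,\qquad
  f^2=s^2(1-\rho^2)-O(s^2/n^2).
\end{equation}
In particular $f=O(s/\sqrt n)$. The hidden constants here and in the next
two lemmas do not depend on $K_1$ or $K_2$.

\paragraph{The Reports.}
We first generate all the reports by playing against the given strategy, and
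only then exhibit a target path that agrees with them. This is legitimate
because the strategy is deterministic and sees nothing but the reports.

Let $t_0=R_0=D(0)/(2+\sigma)$ and $Z_0=Q(0)$, and report $Z_0$ during
$[0,t_0)$. Phase $k$ occupies $[t_k,t_{k+1})$, where
\[
  t_{k+1}=t_k+\kappa R_k,\qquad R_{k+1}=(1+\beta\kappa)R_k .
\]
Thus $R_k\ge\beta t_k$. Write $Z_k-P(t_k)=L_k\phi_k$, with $L_k\ge0$ and
$\|\phi_k\|=1$. During phase $k$, report
\[
  \tilde Q(t)=Z_k+(t-t_k)\chi_s\phi_k .
\]
We also keep a running average $\psi_k=\psi_{k-1}/(1+\kappa)+\kappa\phi_k$,
with $\psi_{-1}=0$. It satisfies $\|\psi_k\|\le1+\kappa$ and
$\|\psi_k-\psi_{k-1}\|\le2\kappa$. At the end of the phase, we present to
Lemma~\ref{lem:balance} the vectors
\[
  a_k^1=\frac{\sqrt n}{K_3}\,\phi_k,\qquad a_k^2=\frac{\psi_k}{2\kappa},
  \qquad b_k=P(t_{k+1})-P(t_k),
\]
where $K_3$ is a constant. With its answer $v_k$, we set
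\[
  Z_{k+1}=Z_k+\kappa R_k\chi_s\phi_k+(1+\kappa)R_kfv_k .
\]

\paragraph{Gap Invariant.}
At the start of phase $k$, we have $L_k\ge\chi_sR_k$.

\begin{lemma}\label{lem:gap}
For suitable constants $K_2$ and $K_3$, the Gap Invariant holds in every
phase, and $\|a_{k+1}^1-a_k^1\|\le1$ for all $k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Initially $L_0\ge D(0)-\sigma t_0=2R_0$. Next,
\[
  L_{k+1}\phi_{k+1}=(L_k+\kappa R_k\chi_s)\phi_k-b_k+(1+\kappa)R_kfv_k .
\]
Here $\|b_k\|\le\sigma\kappa R_k$, and $v_k$ is orthogonal to $\phi_k$ and
$b_k$. Using the invariant and~\eqref{eq:par},
\begin{align*}
  (L_{k+1}/R_k)^2
  &\ge\bigl((1+\kappa)\chi_s-\kappa\sigma\bigr)^2+(1+\kappa)^2f^2\\
  &=(1+\kappa)^2-2\kappa(1+\kappa)\sigma\chi_s+\kappa^2\sigma^2
    -s^2(1+\beta\kappa)^2-O(\eps^2/n^2)\\
  &\ge\bigl(1+\kappa(1-\sigma\chi_s)\bigr)^2
    -s^2(1+\beta\kappa)^2-O(\eps^2/n^2)\\
  &\ge\chi_s^2(1+\beta\kappa)^2+2\kappa K_2\eps^2/n-O(\eps^2/n^2).
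\end{align*}
For large $K_2$, this gives $L_{k+1}\ge\chi_sR_{k+1}$. Also
$\|L_{k+1}\phi_{k+1}-L_k\phi_k\|=O(R_k/\sqrt n)$ and $L_k=\Omega(R_k)$.
Hence $\|\phi_{k+1}-\phi_k\|=O(1/\sqrt n)$, and we take $K_3$ to be the
constant in this bound.
\end{proof}

\begin{lemma}\label{lem:path}
For a suitable constant $K_1$, there is a target path of speed at most $1$,
starting at $Q(0)$, for which all reports are valid and
$D(t)\ge(1-O(1/n))\beta t$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $e_k=fh_k$ and $x_k=\ip{e_k}{\phi_k}$. Then $e_k=fv_k+\rho e_{k+1}$, and
Lemma~\ref{lem:balance} gives
\begin{equation}\label{eq:e}
  (1-O(1/n))s^2\le\|e_k\|^2\le s^2,\qquad |x_k|=O(s/n),\qquad
  |\ip{e_k}{\psi_k}|=O(s/n).
\end{equation}
During $[0,t_0]$, the target walks straight from $Z_0$ to $Z_0+R_0e_0$. The
error is at most $\eps R_0$, and the distance is at least
$D(0)-(1+\sigma)t_0=R_0\ge t$. So both claims hold before time $t_0$.

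For $t$ in phase $k$, define a provisional path
\[
  Q^*(t)=\tilde Q(t)+(R_k+t-t_k)\,e_k .
\]
It is continuous at $t_{k+1}$, because
$(1+\kappa)R_ke_k=(1+\kappa)R_kfv_k+R_{k+1}e_{k+1}$. Its speed in phase $k$
is
\[
  \|\chi_s\phi_k+e_k\|\le\sqrt{1+2\chi_sx_k}\le1+\chi_sx_k .
\]
This may exceed $1$, so we change the clock. Let $\tau$ be the continuous
function with $\tau(t_0)=t_0$ and slope $1+\chi_sx_k\ge1/2$ in phase $k$.
Define the target's path by $Q(\tau(t))=Q^*(t)$. It has speed at most $1$.

The two clocks stay close, because
\[
  \sum_{j\le k}\kappa R_jx_j=R_k\ip{e_k}{\psi_k}.
\]
This follows by induction from
$R_k\psi_k=\rho R_{k-1}\psi_{k-1}+\kappa R_k\phi_k$ and
$\ip{\rho e_k}{\psi_{k-1}}=\ip{e_{k-1}}{\psi_{k-1}}$, where the last
equality holds since $v_{k-1}\perp\psi_{k-1}$. So by~\eqref{eq:e}, for $t$
in phase $k$,
\[
  \|Q(t)-Q^*(t)\|\le|\tau(t)-t|=O(sR_k/n),
\]
and consequently
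\begin{equation}\label{eq:err}
  \|Q(t)-\tilde Q(t)\|\le(1+O(1/n))\,sR_k .
\end{equation}

On the other hand, the Gap Invariant and~\eqref{eq:e} give
\[
  \|Q^*(t_k)-P(t_k)\|^2=(L_k+R_kx_k)^2+R_k^2\bigl(\|e_k\|^2-x_k^2\bigr)
  \ge(1-O(1/n))R_k^2 .
\]
Both $P$ and $Q^*$ move by $O(R_k/n)$ in the phase. So throughout the phase,
\begin{equation}\label{eq:dist}
  D(t)\ge(1-O(1/n))R_k .
\end{equation}
Since $s=\eps(1-K_1/n)$, inequalities~\eqref{eq:err} and~\eqref{eq:dist}
show that the reports are valid when $K_1$ is large. Finally,
$R_k\ge R_{k+1}/(1+\kappa)\ge\beta t/(1+\kappa)$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $C_*$ such that, against any strategy and from any
distinct starting positions, the target can ensure
\[
  D(t)\ge(1-\sigma\chi-C_*\eps^2/d)\,t\qquad\text{for all }t\ge0 .
\]
This holds even if the tracker knows $\lambda$ and $Q(0)$.
\end{theorem}

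\begin{proof}
With $K_1$ and $K_2$ fixed, we have $\beta=1-\sigma\chi-O(\eps^2/d)$ and
$\beta\le\eps^2$. So Lemma~\ref{lem:path} gives the bound. We assumed that
$d$ is large and that $\beta>0$. If either assumption fails, the claim is
trivial for large $C_*$, because the coefficient of $t$ is then at most $0$.
\end{proof}

For $\sigma=1$ we have $1-\chi\ge\eps^2/2\ge c_*\eps^2/d$.
Theorems~\ref{thm:upper} and~\ref{thm:lower} thus show that the optimal rate
of an equally fast tracker is $1-\chi-\Theta(\eps^2/d)$.

\section{The Threshold for a Faster Tracker}\label{sec:speed}

Let $\sigma_d(\lambda)$ be the infimum of the speeds $\sigma\ge1$ at which
some strategy keeps the distance bounded in $\R^d$. Klein and Suri proved
that $\sigma_d(\lambda)\le1/\chi$.

\begin{theorem}
For all $d\ge2$ and $\lambda\ge\lambda_0$, with constants depending only on
$\lambda_0$,
\[
  \sigma_d(\lambda)=\frac1{\sqrt{1-\lambda^{-2}}}
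  -\Theta\Bigl(\frac1{d\lambda^2}\Bigr).
\]
In particular, $\sigma_d(\lambda)\to(1-\lambda^{-2})^{-1/2}$ as
$d\to\infty$, for every $\lambda>1$.
\end{theorem}

\begin{proof}
The speed $\sigma=1/\chi-c_*\eps^2/d$ is at least $1$, since
$1/\chi\ge1+\eps^2/2$. It satisfies $1-\sigma\chi\le c_*\eps^2/d$, so
Theorem~\ref{thm:upper} keeps the distance bounded. If
$1\le\sigma<(1-C_*\eps^2/d)/\chi$, then Theorem~\ref{thm:lower} makes it
grow linearly.
\end{proof}

\section{Tracking among Obstacles}\label{sec:obst}

We now adopt the \emph{path proportionate error} of~\cite{ks}. The players
and the reports lie in the free space, and both the error and $D(t)$ are
measured by shortest paths there. As in the lower bound of~\cite{ks}, the
environment may be unbounded. Ours is polyhedral, with finitely many faces
in every bounded region. In this section $\lambda>1$ is arbitrary, and
\[
  \omega=\frac{\lambda-1}{\lambda+1}=\frac{1-\eps}{1+\eps}.
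\]

\subsection{Tracking Upper Bound}

We recall the argument of~\cite{ks}, with a speed $1\le\sigma\le1/\omega$
inserted. Suppose that the distance is at most $B$ at the start of a phase.
The tracker walks to the current report, and waits there until time
$T=(1+\eps)B/\sigma$ has elapsed. The distance is then at most
\[
  \eps B+T=B+(1-\sigma\omega)T .
\]
So the rate is at most $1-\sigma\omega$ in every environment. For $\sigma=1$
this is $2/(\lambda+1)$, and for $\sigma=1/\omega$ the distance stays
bounded.

\subsection{Tracking Lower Bound}

The construction in~\cite{ks} offers the target two lanes. Ours offers very
many, all at the same distance from a common reported point. The target can
then give up every lane that the tracker approaches, and still have plenty
left.

Fix $\sigma\ge1$ and $0<\beta<1-\sigma\omega$. Choose $\nu\in(\omega,1)$ and
$\sigma'>\sigma$ with $\beta<1-\nu\sigma'$. Since $\omega(1+\eps)+\eps=1$,
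we can choose $0<s<\eps$ with $\nu(1+s)+s>1$. Then
\[
  \beta'=\min\bigl\{\beta(\nu(1+s)+s),\ 1-\nu\sigma'\bigr\}
\]
lies strictly between $\beta$ and $1$. Let $h>0$ be small in terms of these
numbers, and put $t_k=(1+h)^k$. Choose an integer $g$ with
$(1+h)^{-g}\le1-\beta'$, and let $m=2^{g+1}$.

\subsubsection{The Environment and its Properties}

We first build a metric graph. A \emph{column} of depth $k$ has $m$
\emph{lane vertices} and a \emph{hub}, which is joined to each of them by a
spoke of length $s\beta t_k$. For every set $A$ of $m/2$ of its lane
vertices, the column has a child column of depth $k+1$. Each vertex of $A$
is the parent of two lane vertices of this child, and is joined to them by
edges of length $t_{k+1}-t_k$. Every lane vertex of the child has exactly
one parent.

There is one column $\mathcal K_0$ of depth $0$. Its lane vertices are
joined to a root $o$ by edges of length $t_0=1$. The target starts at $o$.
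The tracker starts at the far end of a dead-end edge of length
$\lambda+\sigma+1$ attached to $o$.

A point is \emph{beyond} a column if the lane vertices of that column
separate it from $o$. In particular, the hub of a column is beyond it. We
use two properties of the graph. Vertices of depths $j\le k$ are at distance
at least $t_k-t_j$. Deleting all hubs and spokes leaves a tree.

For $d\ge3$, the graph can be drawn in $\R^d$ with polygonal arcs of the
prescribed lengths that meet only at common endpoints. Put the finitely many
vertices of depth $k$ near $(t_k/2,0,\dots,0)$, and let each arc zigzag near
the segment between its endpoints. The free space consists of thin
polyhedral tunnels around these arcs.

A shortest path in the tunnels saves length only at bends and vertices, and
the saving at each tends to zero with the local width. So for any $\iota>0$,
we can choose the widths so that the savings sum to at most $\iota$, and
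every free point is within $\iota$ of the graph. Let $P_k$ be a point of the
graph within $\iota$ of $P(t_k)$, and let $\dist$ denote distance in the
graph. Taking $\iota\le\min\{h,(\sigma'-\sigma)h/3\}$ ensures that
\[
  \dist(P_k,P_{k+1})\le\sigma'(t_{k+1}-t_k).
\]

\subsubsection{Lane Invariant and the Proof of the Lower Bound}

We choose columns $\mathcal K_0,\mathcal K_1,\dots$, each a child of the
previous one. The report is $o$ during $[0,1)$, and the hub of
$\mathcal K_k$ during $[t_k,t_{k+1})$.

\paragraph{Lane Invariant.}
The point $P_k$ is not beyond $\mathcal K_k$, and its distance from every
lane vertex of $\mathcal K_k$ is at least $\beta t_k$.

\begin{lemma}\label{lem:lane}
The columns can be chosen online so that the Lane Invariant holds for all
$k$.
\end{lemma}

\begin{proof}
It holds for $k=0$. Suppose that it holds up to $k$. Call a lane vertex of
$\mathcal K_k$ \emph{close} if its distance from $P_k$ is less than
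$\beta't_k$. We claim that at most $m/2$ vertices are close.

Consider a path from $P_k$ to a lane vertex of $\mathcal K_k$ that visits a
hub $H$. Let $j\le k$ be largest such that $H$ is beyond $\mathcal K_j$. The
spokes of $H$ have length at least $s\beta t_j$. Every path from $P_j$ to
$H$ meets a lane vertex of $\mathcal K_j$, so
$\dist(P_j,H)\ge\beta(1+s)t_j$. Since distances are nonnegative and
$0<\nu<1$, it follows that
\[
  \dist(P_k,H)\ge\nu\bigl(\beta(1+s)t_j-\sigma'(t_k-t_j)\bigr).
\]
By the choice of $j$, the part of the path after $H$ also meets a lane
vertex of $\mathcal K_j$. So this part has length at least
$s\beta t_j+t_k-t_j$, and the whole path has length at least
\[
  \beta\bigl(\nu(1+s)+s\bigr)t_j+(1-\nu\sigma')(t_k-t_j)\ge\beta't_k .
\]

Hence any two close vertices are joined by a path of length less than
$2\beta't_k$ that avoids all hubs. Such a path visits their lowest common
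ancestor in the tree. This ancestor therefore lies in a column
$\mathcal K_j$ with $t_j>(1-\beta')t_k$, which forces $j>k-g$. So all close
vertices have the same ancestor in $\mathcal K_{\max\{0,k-g\}}$, and there
are at most $2^g=m/2$ of them.

Let $A$ consist of $m/2$ lane vertices of $\mathcal K_k$ that are not close,
and let $\mathcal K_{k+1}$ be the corresponding child. For small $h$ we have
$\dist(P_k,P_{k+1})\le\sigma'ht_k<\beta t_k$, so $P_{k+1}$ is not beyond
$\mathcal K_k$. Every path from $P_{k+1}$ to $\mathcal K_{k+1}$ thus passes
through $A$. Its length is at least $(\beta'-\sigma'h)t_k$, which is at
least $\beta t_{k+1}$ for small $h$.
\end{proof}

\begin{theorem}
Let $d\ge3$, $\lambda>1$, $\sigma\ge1$ and $0<b<1-\sigma\omega$. There are
an unbounded polyhedral environment in $\R^d$ and starting positions such
that, under path proportionate error, the target can ensure $D(t)\ge bt$ for
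all $t\ge0$ against any strategy of speed $\sigma$.

Consequently, the supremum over environments of the optimal equal-speed rate
is $2/(\lambda+1)$, and the least speed that keeps the distance bounded in
every environment is $(\lambda+1)/(\lambda-1)$.
\end{theorem}

\begin{proof}
Use the construction with $b<\beta<1-\sigma\omega$, and choose the columns
by Lemma~\ref{lem:lane}. Every lane vertex of $\mathcal K_{k+1}$ has a
parent in $\mathcal K_k$. By K\H{o}nig's lemma, there is an infinite
unit-speed path from $o$ that is at a lane vertex of $\mathcal K_k$ at each
time $t_k$. The target follows it.

During $[0,1)$, the error is at most $1$ and the distance is at least
$\lambda$. During $[t_k,t_{k+1})$, the error is at most $(s\beta+h)t_k$,
while the Lane Invariant gives
\[
  D(t)\ge\beta t_k-2\iota-(1+\sigma)ht_k\ge(\beta-(3+\sigma)h)\,t_k .
\]
Since $s<\eps$ and $b<\beta$, a small enough $h$ makes all reports valid and
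gives $D(t)\ge bt$. The last statement follows by combining this with the
upper bound.
\end{proof}

\section{Conclusion}\label{sec:concl}

The three upper bounds of Klein and Suri, on the rate in open space, on the
compensating speed and on the rate among obstacles, are all exactly optimal
as dimension-free statements about deterministic trackers. In open space,
with $\lambda$ bounded away from $1$, the room for improvement in dimension
$d$ is $\Theta(1/(d\lambda^2))$. Among obstacles there is none once
$d\ge3$.

Several questions remain. Our constants deteriorate as $\lambda\to1$, so we
do not determine how the threshold speed grows with $d$ in that limit. It
would be useful to have an explicit and efficient version of
\textsc{HedgedGreedy}. Our lower bounds choose the target's path from the
tracker's future moves, and so do not cover randomized trackers. Finally,
the graph of Section~\ref{sec:obst} is not planar, and we do not know
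whether the constant $2/(\lambda+1)$ is also exact for polygonal obstacles
in the plane.

\begin{thebibliography}{99}

\bibitem{aabr} J.~Abernethy, A.~Agarwal, P.~L. Bartlett and A.~Rakhlin.
A stochastic view of optimal regret through minimax duality.
In \emph{Proc.\ COLT}, 2009.

\bibitem{burk} D.~L. Burkholder. Distribution function inequalities for
martingales. \emph{Annals of Probability}, 1:19--42, 1973.

\bibitem{christianson} N.~Christianson. A linear lower bound for convex body
chasing in every norm. arXiv:2610.32670, 2026.

\bibitem{fan} K.~Fan. Minimax theorems.
\emph{Proc.\ Nat.\ Acad.\ Sci.\ USA}, 39:42--47, 1953.

\bibitem{ks} K.~Klein and S.~Suri. Trackability with imprecise localization.
arXiv:1312.6573, 2013.

\bibitem{lm} S.~Lovett and R.~Meka. Constructive discrepancy minimization by
walking on the edges. \emph{SIAM Journal on Computing}, 44:1573--1582, 2015.

\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and
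Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{rote} G.~Rote. Pursuit-evasion with imprecise target location.
In \emph{Proc.\ SODA}, 2003.

\bibitem{sellke} M.~Sellke. Chasing convex bodies optimally.
In \emph{Proc.\ SODA}, 2020. arXiv:1905.11968.

\bibitem{vhi} J.~Vander Hook and V.~Isler. Pursuit and evasion with
uncertain bearing measurements. Technical Report 14-002, University of
Minnesota, 2014.

\end{thebibliography}
\end{document}
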